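# Learning with Tree-structured Bias from Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured bias tells the learner the shape of a read-once formula but none of its gates. Tadepalli (1993) showed that, for constant fan-in, such a formula on $n$ inputs can be PAC-learned from $m=O((n+\log\frac1\delta)/\epsilon)$ examples and $O(nm)$ membership queries. We give a randomized polynomial-time algorithm that needs only $O(n)$ expected membership queries beyond the labels of the examples, for all $\epsilon$ and $\delta$. Given equivalence queries, it identifies the target exactly with $O(n)$ expected queries in total. This is optimal for every tree, and it removes the logarithmic factor incurred by binary search on counterexamples. We also determine the optimal worst-case rate at which further queries can replace examples.

## 1 Introduction

A learner generalizes by means of its bias, the assumptions it brings to the data (Mitchell, 1980). When the bias is stated explicitly, one can ask how much information the learner still has to obtain, and whether an efficient algorithm can make do with that amount.

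We answer this question for the tree-structured bias of Russell (1989). The learner is given a tree of boolean attributes in which each attribute is an unknown function of its at most $k$ children. It sees only the $n$ leaves and the root. Tadepalli (1993, Theorem 5) proved that the target can be learned to error $\epsilon$, with confidence $1-\delta$, from

$$m=\tfrac1\epsilon\left(\tfrac n2\ln 2+\ln\tfrac1\delta\right)$$

random examples and $(n-1)2^k(1+m)$ membership queries. For constant $k$, this is quadratically many queries for a target that $O(n)$ bits describe.

Known techniques close part of this gap. If each counterexample is traced to a faulty node by binary search, in the manner of Rivest and Schapire (1993), then $O(n\log n)$ queries suffice. We know of no better bound, and take this one as the benchmark. The logarithm has an evident source: naming the faulty node takes $\log n$ bits, while repairing it may settle only a few table entries.

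This paper shows that the logarithm can be avoided. We prove the following for every fixed $k$, with queries counted in expectation.

1. Exact identification takes $\Theta(n)$ membership and equivalence queries in total, on every tree, and the upper bound is achieved in polynomial time. When $k$ varies, our bound is $O(2^kn/k)$, which is optimal on complete $k$-ary trees.
2. With $Q\ge Cn$ membership queries, for a constant $C$, PAC learning needs only $O\big((n/\log(Q/n)+\log\frac1\delta)/\epsilon\big)$ labeled examples.
3. If examples, labels and queries are all counted, the cost falls from Tadepalli's $O\big(n(n+\log\frac1\delta)/\epsilon\big)$ to $O\big((n/\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$.

The last two bounds are also optimal on complete trees, until the number of queries approaches $2^n$. We first describe the algorithm, then prove the lower bounds, and then discuss related work.

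## 2 Tree-structured Bias

Let $T$ be a rooted tree with $n\ge2$ leaves, in which each internal node $v$ has $d_v$ children, $2\le d_v\le k$. We call $d_v$ the *fan-in* of $v$ and write $T_v$ for the subtree rooted at $v$. An input $x\in\{0,1\}^n$ assigns a bit to each leaf. Logarithms are to base 2.

**Definition 1** *A function $f$ **obeys** $T$ if boolean functions, called gates, can be placed at the internal nodes so that the resulting formula computes $f$.*

We fix such a formula for the target and write $A_v(x)$ for its value at $v$. The total size of its truth tables is

$$s=\sum_v2^{d_v}.$$

Since $\sum_v(d_v-1)=n-1$, and $2^d/(d-1)$ is nondecreasing over the integers $d\ge2$,

$$\sum_v d_v<2n,\qquad 4(n-1)\le s\le\frac{2^k(n-1)}{k-1}.$$

Comparing term by term also gives $\sum_v(d_v^2+d_v)\le2s$.

Following Tadepalli, our algorithm assumes that every $A_v$ is 0 on the all-zero input. Below the root, this is arranged by complementing $A_v$ and adjusting the parent's gate. At the root, one query tells us whether to learn $f$ or its complement.

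## 3 The PAC Learning Framework

We use the models of Valiant (1984) and Angluin (1988). A *membership query* on $x$ returns $f(x)$. A *labeled example* is a pair $(x,f(x))$, with $x$ drawn independently from an unknown distribution. The *error* of a hypothesis is the probability that it differs from $f$ on such an $x$.

**Definition 2** *An algorithm is an **$(m,Q)$-learner** for $T,\epsilon,\delta$ if the following holds for every target obeying $T$ and every distribution. It uses at most $m$ labeled examples, makes at most $Q$ membership queries in expectation, and with probability at least $1-\delta$ outputs a hypothesis of error at most $\epsilon$.*

Tadepalli's examples are unlabeled. In his model an $(m,Q)$-learner makes $m$ further queries to obtain the labels.

An *equivalence query* on a hypothesis $h$ returns either "yes" or a counterexample, an input on which $h$ and $f$ differ. An *exact learner* uses membership and equivalence queries and must always identify $f$. Its bounds must hold for every target and every way of choosing counterexamples, which may depend on the whole past of the run.

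All hypotheses of our algorithm obey $T$. Our lower bounds allow arbitrary hypotheses and unlimited computation.

## 4 The Learning Algorithm

The algorithm grows a known part of the tree downward from the root. Whenever one input makes many nodes visible at the root, it tests them together for faults that have short descriptions, at a small cost per node. A fault that survives these tests is likely to be long, so repairing it makes enough progress to pay for a long search. When no input makes many lightly tested nodes visible, we show that counterexamples can be traced at a cost proportional to the progress they yield.

**Live nodes.** The learner keeps a set of *live* nodes, which contains the root and is closed under taking parents. The other nodes are *dead*. Initially only the root is live. We maintain three invariants, of which the first two express Tadepalli's idea of a distinguishing assignment.

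- **(I1)** Each live node $u$ has a *context*: an assignment outside $T_u$ under which $f$ is known to equal $A_u$, or known to equal its complement. One query therefore *reads* $A_u$ on any assignment.
- **(I2)** Each live non-root node $u$ has an assignment $p_u$ to the leaves of $T_u$, zero on dead leaves, with $A_u(p_u)=1$. Using $p_u$ or zeros, we can *force* $u$ to either value.
- **(I3)** A *pattern* $b$ at a live internal node $v$ gives a bit $b_u$ to each live child $u$. For every $b$, the learner knows the output $g_v(b)$ of the gate when the live children show $b$ and the dead children show 0. The table $g_v$ depends on every live child.

The tables define the hypothesis $h$. Let $h_u(x)$ be its value at $u$, and let $b_v(x)$ be its pattern at $v$. To *clean* a live node $u$ in $x$ is to set the dead leaves of $T_u$ to zero. After cleaning, $A_u$ equals $h_u(x)$.

**Sites and probes.** A *site* is a pair $(v,b)$ of a live internal node and a pattern at it. When $v$ gains live children, its sites are discarded and replaced by new ones.

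The *fringe* of $v$ consists of the leaves in the subtrees of its dead children. Different live nodes have disjoint fringes. A *probe* at $v$ is a nonzero assignment $y$ to its fringe. It *triggers* $(v,b)$ if $A_v\ne g_v(b)$ when the live children show $b$ and the fringe is set to $y$.

Given a probe $y$, mark all nodes on the paths from $v$ to the leaves where $y$ is 1. The *length* of $y$ is the total fan-in of the marked internal nodes. Visit those nodes in preorder and write one bit for each child, saying whether it is marked. This is a prefix-free code in which each probe's codeword has the length just defined. Hence there are at most $2^\ell$ probes of length at most $\ell$, and they can be listed in time polynomial in $n$ and $2^\ell$. Let $\mu(v,b)$ be the least length of a trigger of $(v,b)$, or $\infty$ if there is none.

Given a trigger $y$, the procedure **Grow**$(v,b,y)$ enlarges the live set.

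1. For each set $D$ of dead children of $v$, read $A_v$ with the live children forced to $b$, with $y$ below $D$, and with zeros on the rest of the fringe. Choose an inclusion-minimal $D$ for which the result differs from $g_v(b)$.
2. Make each $u\in D$ live. Its context is the part outside $T_u$ of the query made for $D$. If $u$ is a leaf, put $p_u=1$. Otherwise give $u$ the table $g_u(\emptyset)=0$ and put $p_u=\text{Grow}(u,\emptyset,y|_{T_u})$.
3. Fill the enlarged table $g_v$ by forcing and reading. Return the assignment to the old fringe that is $p_u$ below each $u\in D$ and zero elsewhere.

A call of Grow that is not made by Grow itself is an *event*.

**Lemma 3** *Grow preserves the invariants. Over a whole run:*

*(i) there are at most $n$ events, and at most $d_v$ of them are at $v$;*

*(ii) at most $2s$ sites are created, and Grow makes at most $4s$ queries;*

*(iii) the internal nodes made live by an event at $(v,b)$ have total fan-in at least $\mu(v,b)-d_v$, and the sum of $\mu$ over all events is at most $2s$.*

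**Proof:** The set $D$ is nonempty. By minimality, zeroing $T_u$ for any $u\in D$ changes $A_v$. Hence $A_u(y)=1$ and the stated context is valid, with its polarity known from step 1. For internal $u$, it follows that $y|_{T_u}$ triggers $(u,\emptyset)$. The new table also depends on $u$. By induction on height, Grow returns a trigger whose ones all lie on newly live leaves. This gives the invariants.

Every call makes a leaf and a child of $v$ live, which proves (i). Across the calls at $v$, the number of live children strictly increases and the number of dead children strictly decreases. The sites at $v$, the queries of step 1, and the queries of step 3 therefore each number at most $2^{d_v+1}$. This proves (ii).

Every node marked by the returned trigger, except $v$, is newly live. This gives the first part of (iii). Summing over events gives $\sum\mu\le\sum_v(d_v^2+d_v)\le2s$. •

An event at one node does not affect the triggers at another live node. We may therefore record triggers at distinct nodes and process them afterwards.

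The benchmark of Section 1 follows at once. Cleaning the live internal nodes of a counterexample in postorder changes the value of $f$. Binary search finds a step at which it changes, and hence a trigger, in $O(\log n)$ queries. The rest of this section replaces that search.

**Screening.** A live child $u$ of $v$ is *sensitive* at $b$ if flipping $b_u$ changes $g_v(b)$. The edge from $v$ to $u$ is sensitive under $x$ if $u$ is sensitive at $b_v(x)$. An input $x$ *exposes* the site $(v,b_v(x))$ if every edge from the root to $v$ is sensitive under $x$. For example, if all tables are ORs, the zero input exposes a site at every live internal node.

Every site has a *level* $j\ge0$, which is 0 when the site is created. Put

$$\ell_j=4^j,\qquad M_j=4^{\ell_j},$$

so that $M_0=4$ and $M_{j+1}=M_j^4$. Level $j$ is *crowded* if some input exposes at least $M_j^3$ sites of level $j$. The *price* of an event at a site of level $j$ is $\ell_j$. Let $\Lambda$ be the total price of all events.

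For nonnegative site weights $w$ and a bit $e$, put $\sigma_u(e)=0$ at live leaves. At live internal nodes put

$$\sigma_v(e)=\max_{b:\,g_v(b)=e}\Big(w(v,b)+\sum_{u\text{ sensitive at }b}\sigma_u(b_u)\Big),\tag{1}$$

where an empty maximum is 0. The children's subtrees are disjoint, and each live child can take either value. Hence $\max_e\sigma_{\rm root}(e)$ is the greatest weight that one input exposes, and such an input can be recovered from the recurrence. With weight 1 on level $j$ and 0 elsewhere, this decides without queries whether $j$ is crowded.

The procedure **Screen** takes the least crowded level $j$ and a witness $x$ that is zero on dead leaves. Write $\ell=\ell_j$ and $M=M_j$. By the choice of $j$, any input exposes at most $\sum_{i<j}M_i^3\le M/2$ sites of lower level.

At least $M^3$ nodes have a level-$j$ site exposed by $x$. Group them by how many of the others are their ancestors. Either one group has $M$ nodes, or there are at least $M^2$ groups. So one of the following cases holds.

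- *There are $M$ such nodes, none an ancestor of another.* Let $R$ consist of them, and put $x'=x$.
- *There are $M^2$ such nodes on one path from the root.* Obtain $x'$ from $x$ by forcing the lowest of them to its opposite value. All values on the path above it flip, and those edges remain sensitive. Discard the lowest node, and discard each node $v$ whose site $(v,b_v(x'))$ has level below $j$. As $x'$ exposes these sites, at least $M^2-1-M/2\ge M$ nodes remain. Let $R$ consist of $M$ of them.

Screen now runs $2^\ell$ *phases*. In phase $i$, each $v\in R$ receives its $i$th probe of length at most $\ell$, or zeros if its list is exhausted. Call $v$ *positive* if this probe triggers $(v,b_v(x))$ or $(v,b_v(x'))$.

To *test* a set $P\subseteq R$, insert the probes of its members into $x$ and into $x'$, and query both inputs. The test raises an *alarm* if either answer disagrees with $h$.

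A *round* makes one test for each $p=\frac12,\frac14,\dots,\frac1{2M}$, putting each node of $R$ into $P$ independently with probability $p$. It stops at its first alarm. Binary search over prefixes of $P$ then finds a node whose inclusion turns a quiet test into an alarm. We show below that this node is positive. Two reads identify a site that its probe triggers. Screen records that trigger and removes the node from $R$.

A phase ends after $24\ell$ consecutive rounds without an alarm. After the last phase, Screen promotes $(v,b_v(x))$ to level $j+1$ for each $v$ still in $R$. Every recorded trigger is then passed to Grow.

**Lemma 4** *Over a whole run, $\mathbb E[\Lambda]=O(s)$, and Screen makes $O(s)$ queries in expectation.*

**Proof:** Whichever probes are inserted, the live children of a node $v\in R$ show $b_v(x)$ or $b_v(x')$. In the first case above, no probe lies below a live child of $v$. In the second, only the child on the path can change its value. The probes of nonpositive nodes therefore have no effect on any live node. In particular, the binary search returns a positive node.

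If $P$ contains exactly one positive node, its probe flips that node on one of the two inputs. The corresponding site is exposed, so there is an alarm.

Suppose that $R$ contains $q\ge1$ positive nodes. One of the rates satisfies $\frac14<qp\le\frac12$, and it selects exactly one positive node with probability

$$qp(1-p)^{q-1}\ge qp(1-qp)>\tfrac18.$$

Thus every round that begins with a positive node present records a trigger with conditional probability at least $1/8$.

*Mistaken promotions.* Divide a phase into stretches of rounds, starting a new stretch after each alarm. At most $M$ stretches begin with a positive node present. The phase therefore ends with a positive node remaining with probability at most

$$M(7/8)^{24\ell}\le M2^{-4\ell}=1/M.$$

Call a promotion from level $j$ *mistaken* if the site has $\mu\le\ell_j$. The node of such a site is positive in some phase unless it has already been removed. So, given the history before the call, the site is promoted with probability at most $1/M_j$.

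Each candidate for promotion is either promoted or discarded by Grow. A site is thus a candidate at most once per level. By Lemma 3, the expected number of mistaken promotions from level $j$ is at most $2s/M_j$.

*Prices.* An event at level 0 has price 1. At level $j+1$, either the site's last promotion was mistaken, or $\mu>\ell_j$ and the price is at most $4\mu$. Each site has at most one event. By Lemma 3,

$$\mathbb E[\Lambda]\le n+8s+2s\sum_j\ell_{j+1}/M_j=O(s).$$

*Queries.* A round costs $O(\ell)$ queries, including its binary search. In each call, the expected number of rounds with a positive node present is at most eight times the expected number of recorded triggers. Each recorded site has level at least $j$, so its price is at least $\ell$. These rounds cost $O(\mathbb E[\Lambda])$ in all.

The other rounds number at most $24\ell$ per phase. There are at most $2s/M_j$ calls at level $j$, since each uses up $M_j$ candidates. These rounds cost

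$$\sum_j\frac{2s}{4^{\ell_j}}\cdot O\big(\ell_j^2\,2^{\ell_j}\big)=O(s).\quad\bullet$$

**Tracing a counterexample.** Suppose now that no level is crowded. Give each site of level $j$ the weight $w=M_j^{-4}$, and compute $\sigma$ from (1). Any input exposes weight at most $\sum_j1/M_j<\frac12$. By (I3), each live child is sensitive at some pattern, and it remains so when its own bit is flipped. The bound therefore passes down the tree, and $\sigma_u(e)\le\frac12$ for every live $u$.

Fix an input $x$. For live $u$ and live internal $v$, define

$$a_u=\sigma_u(h_u(x)),\qquad \tau_u=\sigma_u(0)+\sigma_u(1),\qquad Z_u=a_u\tau_u,$$

$$\beta_v=Z_v-\sum_{u\text{ sensitive at }b_v(x)}Z_u.$$

Note that $Z_u\le a_u\le1$.

We will use $\beta_v$ as the weight of $v$ in a binary search. The difficulty is that an error need not travel along sensitive edges. An AND gate with inputs 00 has no sensitive child, yet its value is wrong if both inputs are wrong. The next lemma shows that $\beta_v$ is large enough to account for such joint errors at an arbitrary gate. Write $b^Y$ for $b$ with the bits in $Y$ flipped.

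**Lemma 5** *Let $b=b_v(x)$, and let $Y$ be a set of live children of $v$, none sensitive at $b$.*

*(i) If $g_v(b^Y)\ne g_v(b)$, then $\beta_v\ge\prod_{u\in Y}Z_u$.*

*(ii) If $g_v(b^Y)=g_v(b)$, then $\beta_v\ge w(v,b^Y)^2\prod_{u\in Y}Z_u$.*

*In particular, taking $Y=\emptyset$ gives $Z_v\ge\beta_v>0$.*

**Proof:** Let $S$ be the set of children sensitive at $b$. If $S\neq\emptyset$, choose $c\in S$ with the largest $\tau_c$ and put $\Delta=\tau_v-\tau_c$. Otherwise put $\Delta=\tau_v$. By (1), $\sum_{u\in S}a_u\le a_v$, so

$$\beta_v\ge a_v\Delta.\tag{2}$$

For $X\subseteq Y$, the *patterns of $X$* are $b^X$ and, if $c$ exists, $b^{X\cup\{c\}}$. Call $X$ *neutral* if $g_v(b^X)=g_v(b)$ and, if $c$ exists, $g_v(b^{X\cup\{c\}})=g_v(b^{\{c\}})$. The empty set is neutral.

Let $X$ be neutral, and suppose that $c$ exists. Then $c$ is sensitive at both patterns of $X$, and these patterns give opposite values both to $c$ and to $g_v$. Their two expressions in (1) therefore sum to at most $\tau_v$, and $c$ contributes exactly $\tau_c$ to that sum. Every other term of those expressions is thus at most $\Delta$. If $c$ does not exist, every term of the single expression is at most $\tau_v=\Delta$. This has two consequences.

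- If $Y$ is neutral, then $\Delta\ge w(v,b^Y)$.
- If $Y$ is not neutral, then $\Delta\ge a_u$ for some $u\in Y$. To see this, add the members of $Y$ one at a time to find a neutral $X$ with $X\cup\{u\}$ not neutral. Then $u$ is sensitive at a pattern of $X$. There it has its original value $b_u$, so it contributes the term $a_u$.

For (i), we may replace $Y$ by a minimal subset that changes $g_v$, since all the factors are at most 1. This set is not neutral, so $\Delta\ge a_u$ for some $u\in Y$. It has another member $u'$, because none of its members is sensitive at $b$. By minimality, $b^{Y\setminus\{u'\}}$ has output $g_v(b)$, and $u'$ is sensitive there with its original value. Hence $a_v\ge a_{u'}$. Now (2) gives $\beta_v\ge a_ua_{u'}$, which implies (i).

For (ii), equation (1) gives $a_v\ge w(v,b^Y)$. Whether or not $Y$ is neutral, $\Delta\ge w(v,b^Y)\prod_{u\in Y}a_u$. Again (2) gives the claim. •

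Call a live node $u$ *wrong* if $A_u(x)\ne h_u(x)$. Leaves are never wrong. The procedure **Trace**$(x,u)$ takes a wrong node and records one or more triggers.

List in postorder the live internal nodes $v_1,\dots,v_t=u$ that can be reached downward from $u$ along edges sensitive under $x$. By telescoping, $\sum_i\beta_{v_i}=Z_u$. Let $x^i$ be $x$ with $v_1,\dots,v_i$ cleaned. Then $A_u(x^0)\ne A_u(x^t)$, and both values are known.

For positive weights $\beta_1,\dots,\beta_t$ of sum $Z$, one can efficiently build a binary tree with leaves $1,\dots,t$, in that order, in which leaf $i$ has depth at most $\log(Z/\beta_i)+2$ (Gilbert and Moore, 1959). Binary search along this tree finds a node $v=v_i$ with $A_u(x^{i-1})\ne A_u(x^i)$, using at most

$$\log(Z_u/\beta_v)+2\tag{3}$$

reads. These two inputs differ only within $T_v$. So $A_v(x^{i-1})\neq g_v(b)$, where $b=b_v(x)$.

In $x^{i-1}$, the sensitive children of $v$ are clean, while its other children and its fringe are untouched. Its live children therefore show $b^Y$, where $Y$ is the unknown set of wrong, insensitive children. Read $A_v$ once more on $x^{i-1}$, with the fringe of $v$ zeroed. The answer is $g_v(b^Y)$.

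- *Case 1: $g_v(b^Y)=g_v(b)$.* The restriction of $x$ to the fringe triggers $(v,b^Y)$. Find $Y$ by reading the insensitive live children on $x$. Record the trigger, and put $K=Y$.
- *Case 2: $g_v(b^Y)\ne g_v(b)$.* Start with $K=\emptyset$, and repeat the following while $g_v(b^K)=g_v(b)$. In $x^{i-1}$ with the fringe of $v$ zeroed, cleaning the live children outside $K$ one by one changes $A_v$ from $g_v(b^Y)$ to $g_v(b^K)$. Binary search thus finds a member of $Y\setminus K$ in $\lceil\log k\rceil$ reads. Add it to $K$. The loop ends with $g_v(b^K)\ne g_v(b)$, so $|K|\ge2$.

Finally, call Trace$(x,u')$ for each $u'\in K$. These calls work in disjoint subtrees strictly below $v$. The recursion therefore terminates and records triggers at distinct nodes. It records at least one, since a call with no subcalls is in Case 1.

**Lemma 6** *If every recorded trigger is passed to Grow, then Trace makes $O(\Lambda+s+n\log k)$ queries over a whole run.*

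**Proof:** Consider the recursion on one counterexample. For a call in Case 1, let $\omega$ be the square of the weight of the recorded site. In Case 2, let $\omega=1$. Lemma 5, applied to $K$, gives

$$\log\frac{Z_u}{\beta_v}\le\log Z_u-\sum_{u'\in K}\log Z_{u'}+\log\frac1\omega.$$

Sum this over the recursion. The $Z$ terms cancel except for $\log Z_{\rm root}\le0$. A site of level $j$ contributes $\log(1/\omega)=16\ell_j$, which is 16 times its price. The logarithmic terms in (3) therefore total at most $16\Lambda$ over the run.

Each call either records a trigger or has at least two subcalls. By Lemma 3, the run has at most $2n$ calls. Charge each call its three further reads, together with the $\lceil\log k\rceil$ reads that found its argument if its parent was in Case 2. Finding the sets $Y$ in Case 1 takes at most $\sum_vd_v^2\le2s$ reads in all. •

**The complete learner.** Table 1 assembles the procedures. The integer $r\ge0$ controls an optional exhaustive search, which spends queries to save counterexamples.

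```
Procedure Learn(T, r)
  Make the root live, with the constant table 0.
  Repeat
    If r > 0 and some site has not been swept Then
      Sweep it: try its probes of length at most k + r,
      one read each, and record the first trigger, if any.
    Else If some level is crowded Then
      Screen the least crowded level.
    Else
      Ask an equivalence query on h.
      If the answer is "yes" Then return h.
      Else call Trace(x, root) on the counterexample x.
    Call Grow on each trigger recorded in this pass.
End Learn
```

Table 1: The learning algorithm

**Theorem 7** *For every tree $T$, Learn$(T,r)$ exactly identifies any target obeying $T$, in time polynomial in $n$ and $2^{k+r}$. It receives at most $\min\{n,\,2n/(r+1)\}$ counterexamples. For $r=0$, its expected number of membership queries is*

$$O(s+n\log k)=O(2^kn/k).$$

*For $r>0$, the bound increases by at most $2^{k+r+1}s$. The implied constants are absolute.*

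**Proof:** Every counterexample causes an event, so there are at most $n$ of them. If $r>0$, every site present at an equivalence query has survived a sweep, and so has $\mu>k+r$. By Lemma 3(iii), the internal nodes made live after each counterexample then have total fan-in at least $r+1$. The total fan-in of the tree is less than $2n$, which gives the second bound on counterexamples.

Lemmas 3, 4 and 6 bound the queries of Grow, Screen and Trace. A sweep costs at most $2^{k+r}$ queries, and there are at most $2s$ sweeps.

Screen runs only when $M_j^3\le n$. Hence there are $O(\log n)$ levels, all weights have $O(\log n)$ bits, and each call of Screen takes polynomial time. Every pass but the last sweeps a site, promotes a site, or causes an event. The algorithm therefore halts in polynomial time, and it halts only when $h=f$. •

**Theorem 8** *For every $T$ and $r\ge0$, and all $\epsilon,\delta\in(0,\frac12]$, there is an $(m,Q)$-learner with*

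$$m=O\left(\frac1\epsilon\Big(\frac n{r+1}+\log\frac1\delta\Big)\right)$$

*and with $Q$ as in Theorem 7. For fixed $k$, this is $Q=O(2^rn)$. Its output obeys $T$, and its running time is polynomial in $n$, $2^{k+r}$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** We use the conversion of Littlestone (1989). Let $E$ bound the number of counterexamples. Run Learn on a stream of $m_1=\lceil8(E+\ln\frac2\delta)/\epsilon\rceil$ examples. Answer each equivalence query with the next example that the hypothesis misclassifies, and stop when the stream ends. This is an initial part of a legal run, so the query bounds apply.

Let $\epsilon_i$ be the error of the hypothesis applied to example $i$, and let $X_i$ indicate a mistake on that example. Given the past, $2^{-X_i}$ has expectation $1-\epsilon_i/2\le e^{-\epsilon_i/2}$. Hence $\prod_i2^{-X_i}e^{\epsilon_i/2}$ has expectation at most 1. Since $\sum_iX_i\le E$, Markov's inequality gives

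$$\sum_i\epsilon_i\le2\big(E+\ln\tfrac2\delta\big)$$

with probability at least $1-\delta/2$. In that case, one of the at most $E+1$ hypotheses used has error at most $\epsilon/4$.

Output the hypothesis that does best on $m_2=\lceil\frac{12}\epsilon\ln\frac{2(E+1)}\delta\rceil$ fresh examples. By the Chernoff bounds, a hypothesis of error at most $\epsilon/4$ shows error at least $\epsilon/2$ with probability at most $e^{-\epsilon m_2/12}$. One of error above $\epsilon$ shows error at most $\epsilon/2$ with probability at most $e^{-\epsilon m_2/8}$. A union bound completes the proof. •

## 5 Lower Bounds

We now show that these bounds are tight. Throughout this section, $\epsilon\le\frac1{16}$ and $\delta\le\frac1{10}$.

**Theorem 9** *Every $(m,Q)$-learner for $T,\epsilon,\delta$ satisfies the following.*

*(a) $8\epsilon m+Q\ge s/400$.*

*(b) Suppose that $T$ has $q$ disjoint subtrees, each of whose roots has a child with at least $r\ge5$ leaves below it. Then $\epsilon m+Q/2^r\ge q/128$.*

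*(c) If $Q\le2^n/8$, then $m\ge\frac1{8\epsilon}\ln\frac1{4\delta}$.*

**Proof:** (a) Let every gate output 0 when all its inputs are 0, and 1 when exactly one is 1. Choose the remaining $N=\sum_v(2^{d_v}-d_v-1)\ge s/4$ table entries uniformly at random. For each such entry $(v,b)$, take an input with a single 1 below each child selected by $b$, and zeros elsewhere. Its label is that entry. Give each of these $N$ inputs probability $8\epsilon/N$, and give the rest to the zero input. A successful hypothesis errs on at most $N/8$ of them. So any one hypothesis succeeds for at most $\sum_{i\le N/8}\binom Ni\le2^{0.55N}$ targets.

Suppose that $8\epsilon m+Q\le N/100$. With probability at least $0.9$, the query answers and the labels of nonzero examples together number at most $N/10$. Fix the learner's coins and the sample points, both of which are independent of the target. The run is then a binary decision tree on these bits, with at most $2^{N/10}$ leaves of depth at most $N/10$. The success probability is therefore at most $0.1+2^{-0.35N}<0.9$, a contradiction.

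(b) In the $i$th subtree, choose a set $B_i$ of $r$ leaves below one child of its root, and a leaf $y_i$ below another. Independently for each $i$, choose a uniformly random ordered pair $(\alpha_i,\alpha_i')$ of distinct strings in $\{0,1\}^r$. The target

$$f=\bigwedge_{i=1}^q\big(y_i\vee[x_{B_i}=\alpha_i]\big)$$

obeys $T$. Let $z$ be 1 on the leaves $y_1,\dots,y_q$ and 0 elsewhere. Obtain $z_i$ and $z_i'$ from $z$ by setting $y_i=0$ and writing $\alpha_i$ or $\alpha_i'$, respectively, on $B_i$. Their labels are 1 and 0. Give each of these $2q$ points probability $8\epsilon/q$, and give the rest to $z$.

We give the learner extra information by *disclosing* some pairs. First disclose pair $i$ if $z_i$ or $z_i'$ is in the sample. To answer a query $x$, go through the undisclosed $i$ with $y_i=0$, comparing $x_{B_i}$ with the two strings of pair $i$. If it equals either, call this a *hit*, disclose the pair, and continue. Otherwise announce a *miss* at $i$, answer 0, and stop. If there is no miss, the disclosed pairs determine the answer. Also disclose a pair once it has had $2^{r-1}$ misses.

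Given everything announced, each undisclosed pair is uniform among the ordered pairs of distinct strings not yet excluded for it. A comparison therefore hits with probability at most $4/2^r$. There is at most one miss per query, and there are at most $q$ hits, so the expected number of comparisons is at most $Q+q$. The expected number of disclosed pairs is thus at most

$$16\epsilon m+\frac{4(Q+q)}{2^r}+\frac{2Q}{2^r}\le16\Big(\epsilon m+\frac Q{2^r}\Big)+\frac q8.$$

If (b) fails, this is at most $q/4$.

The two orders of an undisclosed pair are equally likely, so the hypothesis makes one mistake in expectation on its two points. The expected number of mistakes on the $2q$ points is then at least $3q/4$. Success permits only $q/8$ mistakes, so this expectation is also at most $q/8+2q\delta<3q/4$, a contradiction.

(c) Run the learner on the zero target, with all examples equal to the zero input. Independently choose a random ordered pair $\alpha,\alpha'$ of distinct nonzero inputs. The run queries $\alpha$ with probability at most $Q/(2^n-1)\le\frac14$. By symmetry, its output is 1 on $\alpha$ and 0 on $\alpha'$ with probability at most $\frac12$.

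Now let the target be the indicator of $\alpha$, which obeys $T$. Give $\alpha$ and $\alpha'$ probability $2\epsilon$ each, and give the rest to the zero input. If all examples are zero, the run agrees with the previous one until $\alpha$ is queried. Hence $\delta\ge\frac14(1-4\epsilon)^m\ge\frac14e^{-8\epsilon m}$. •

**Corollary 10** *On every tree, an exact learner needs $\Omega(s)$ expected queries in total. The optimal total is therefore $\Theta(n)$ on every tree when $k$ is fixed, and $\Theta(2^kn/k)$ on complete $k$-ary trees for all $k$.*

**Proof:** Suppose that an exact learner makes at most $t\ge1$ queries in expectation. Apply the conversion in Theorem 8 with $E=100t$, error $\frac1{16}$ and failure probability $\frac1{20}$. Abort if the number of counterexamples exceeds $E$, which happens with probability at most $\frac1{100}$. The result is an $(O(t),t)$-learner for $\epsilon=\frac1{16}$ and $\delta=\frac1{10}$. Theorem 9(a) gives $t=\Omega(s)$. Complete trees have $s=2^k(n-1)/(k-1)$, and Theorem 7 supplies the upper bounds. •

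**Corollary 11** *Fix $k$. There is a constant $C$ such that the following hold on complete $k$-ary trees. The upper bounds hold on all trees of fan-in at most $k$.*

*(i) For $Cn\le Q\le2^n/8$, the least $m$ for which there is an $(m,Q)$-learner is*

$$\Theta\left(\frac1\epsilon\Big(\frac n{\log(Q/n)}+\log\frac1\delta\Big)\right).$$

*(ii) If $\frac1\epsilon\log\frac1\delta\le2^n$, the least possible value of $m+Q$ is*

$$\Theta\left(\frac1\epsilon\Big(\frac n{\log(1/\epsilon)}+\log\frac1\delta\Big)\right).$$

**Proof:** For the upper bounds, apply Theorem 8 with $r=\log(Q/n)-O(1)$ in (i), and with $r=\lfloor\frac12\log\frac1\epsilon\rfloor$ in (ii).

For the lower bounds, Theorem 9(c) gives the terms in $\delta$. Let $r$ be the least power of $k$ that is at least $2\log(Q/n)$ in (i), or at least $\max\{5,\log\frac1\epsilon\}$ in (ii). If $kr>n$, the term in $n$ is absorbed by the term in $\delta$. Otherwise Theorem 9(b) applies with $q=n/(kr)$.

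In (i), a large $C$ ensures $r\ge5$ and $Q/2^r\le n2^{-r/2}\le q/256$, so $\epsilon m\ge q/256$. In (ii), $2^{-r}\le\epsilon$, so $\epsilon(m+Q)\ge q/128$. •

## 6 Discussion and Related Work

Observing and controlling a hidden attribute through a distinguishing assignment is the idea of Tadepalli (1993), who also showed that $O(n)$ equivalence queries suffice. Grow is an incremental form of his procedure. Tadepalli and Russell (1998) extended the method to learnable classes of gates, and gave cryptographic limits on extending it to acyclic graphs.

Read-once formulas can also be learned when the tree is not given (Angluin et al., 1993). For arbitrary gates of constant fan-in $k$, Bshouty et al. (1995) use $O(n^{k+2})$ membership queries and $n$ equivalence queries. That problem is harder, and our bounds do not apply to it.

Binary search on counterexamples was introduced for automata by Rivest and Schapire (1993). Its logarithmic cost still appears in recent learners that are given the structure of the target, such as Nakamura's (2024) for ordered decision diagrams. Our main contribution is the combination of Screen and Trace, linked by Lemma 5, which makes the total search cost linear. The random tests in Screen use the isolation idea of Valiant and Vazirani (1986). Lemma 5 is in the spirit of the bounds of Kenyon and Kutin (2004) on small sensitive blocks in terms of sensitivity, although it does not use their results.

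The exchange of exhaustive search for counterexamples is due to Bshouty et al. (1996). They reduced the number of equivalence queries for several read-once classes to $O(n/\log n)$, using polynomially many membership queries, matching a lower bound of Bshouty and Cleve (1992). Our sweep applies their idea, and saving a factor of $\log n$ in examples at polynomial query cost should be credited to that approach. Corollary 11 gives the tight trade-off in the PAC model, down to linearly many queries. Screen and Trace are what carry it below $Q=n\log n$.

Theorem 9(a) and Corollary 10 adapt the dimension lower bound of Maass and Turán (1992) to our setting. Theorem 9(c) follows the argument of Eisenberg and Rivest (1990). We included proofs because our learners are randomized and their queries are bounded only in expectation.

## 7 Conclusions and Future Work

A target that obeys a known tree of bounded fan-in can be identified efficiently with a constant expected number of queries per bit of its description. In the PAC model, this replaces the quadratic query bound for tree-structured bias by a linear one that does not depend on accuracy or confidence.

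Several questions remain. Screen uses randomness to keep simultaneous faults from cancelling, and we do not know whether a deterministic polynomial-time learner can achieve the linear bound. On trees that mix a few large gates with many small ones, a gap remains between $\Omega(s)$ and $O(s+n\log k)$. Trees with long paths may need fewer examples than complete trees do. Finally, our analysis relies on the intermediate attributes being boolean, and it is open whether linearly many queries suffice when they take more values.
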